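# A Short Proof of Identification for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modeler who records the actions and observations of a Bayesian controller may wish to recover the rewards and hidden dynamics behind them. The identification theorem of Chang, Garcia, Wang and Sun asserts that this is possible for a partially observable Markov decision process (POMDP) with random rewards. It assumes that the prior, the number of states, the discount factor, the shock distribution and the reward of one action are known. We give a self-contained proof in two short steps, with no inversion of choice probabilities and no auxiliary fixed-point equation. Read literally, the original statement is false: its proof tacitly requires that the prior varies in the data and that different beliefs generate different data. We make both conditions explicit, weaken them, and show that for strictly positive dynamics the weakened conditions are necessary and sufficient. A three-state example illustrates the need for the correction.

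## I. Introduction

In a POMDP the controller does not see the state of the system and acts on a belief updated by Bayes' rule. An outside modeler sees only actions and observations. Estimating the primitives from these records is meaningful only if different primitives generate different data.

The main result of Chang, Garcia, Wang and Sun [1, Theorem 6] addresses this question for a model with privately observed reward shocks. It says that the primitives are not identified in general, but that rewards and hidden dynamics become identified once five things are given: the prior $x_0$, the number of states $|S|$, the discount factor $\beta$, the shock distribution $\mu$, and the reward of a reference action $a^0$. It rests on [1, Theorem 5], according to which two periods of data determine any dynamics that are "not rank-1". All our references to [1] are to the arXiv version.

Our proof consists of two observations.

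1. *A posterior is also a prior.* The data that follow the first period are distributed as if the process had started from the first posterior. Matching the two laws reveals the posterior, and hence the dynamics.
2. *The largest change in value is visible.* Suppose two rewards agree at $a^0$ and their action values are at distance $M>0$. The values of $a^0$ differ by at most $\beta M$. Somewhere, then, another action changes more than $a^0$ does, and the choice probabilities change.

The statement itself needs a correction. The proof in [1] cancels $x_0$ from linear identities and uses choice probabilities at every belief, so it treats the data as covering all priors. It also infers equal posteriors from equal forecasts, which "not rank-1" does not justify. Neither issue can be argued away. For strictly positive dynamics with at least two states, a single prior never identifies the model. With three states, identification can fail even when all priors are observed and all transition matrices are invertible.

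We therefore prove the theorem with these two conditions stated, in weaker forms than the proof in [1] uses. The finite spaces and the reference reward are arbitrary, the shocks need not be Gumbel, and the two-period conclusion is retained.

Section II discusses earlier work and Section III sets up the model. Section IV states the identification results and their converse, and Section V gives the three-state example. Proofs are in the Appendix, where parts A and B contain the entire proof of the main theorem.

## II. Literature Review

For an observed state, identification from a reference action goes back to Hotz and Miller [2] and Magnac and Thesmar [3]. The standard argument has three stages. It inverts the map from value differences to choice probabilities, derives and solves a new fixed-point equation for the value level, and substitutes back to obtain the rewards. This is the route of [1], where the inversion is cited. The simplest version we know is Kang's [4, Section 3.2], which has the same three stages and assumes known transitions and Gumbel shocks, so that the inversion is a logarithm.

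Lemma 1 below replaces the three stages by one comparison, valid for general shocks. It proves uniqueness but gives no formula for the rewards. Its static ingredient, that the alternatives whose utilities rise most must gain probability, is familiar from work on the invertibility of demand; see Berry, Gandhi and Haile [5]. For the dynamics we keep the idea of [1] that the posterior should be read from what happens next.

The converse uses known tools as well: reward shaping by a potential [6], [7], and changes of basis in the matrix representation of a hidden process [8]. Shaw et al. [9] and Zhang et al. [10, Proposition O.1] show that states with equal observation distributions can prevent the recovery of POMDP dynamics. Our constructions must also preserve the choices of an optimizing controller and a prescribed reference reward.

## III. The POMDP Model with Random Rewards

The sets $S$, $Z$ and $A$ of hidden states, observations and actions are finite, and $0\le\beta<1$. Beliefs are row vectors in the simplex $X\subset\mathbb R^S$, and $\mathbf 1$ is the column of ones. A *structure* $\theta=(r,P)$ consists of reward columns $r(z,a)\in\mathbb R^S$ and nonnegative matrices
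$$[P(z',z,a)]_{s,s'}=P(z',s'\mid z,s,a),\qquad \sum_{z'}P(z',z,a)\mathbf 1=\mathbf 1 .$$
After action $a$ at observation $z$ and belief $x$, the probability of observing $z'$ and the resulting posterior are
$$\sigma(z',z,x,a)=xP(z',z,a)\mathbf 1,\qquad \lambda(z',z,x,a)=\frac{xP(z',z,a)}{\sigma(z',z,x,a)}. \tag{1}$$
Transitions with $\sigma=0$ are omitted throughout.

Before acting, the controller privately sees a vector $\epsilon\in\mathbb R^A$ of additive reward shocks, drawn afresh from $\mu(\cdot\mid z)$. We assume that $\mu(\cdot\mid z)$ has a finite mean, a density and full support. This is the usual setting for the Hotz–Miller inversion invoked in [1], and it includes Gumbel shocks. Some support condition is needed, since with bounded shocks a sufficiently bad action is never chosen and its reward cannot be recovered.

### A. Soft Bellman Equation

For $q\in\mathbb R^A$ let $\Phi_z(q)=\int\max_a\{q(a)+\epsilon(a)\}\,d\mu(\epsilon\mid z)$. For every constant $\kappa$,
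$$\Phi_z(q+\kappa)=\Phi_z(q)+\kappa,\qquad |\Phi_z(q)-\Phi_z(q')|\le\max_a|q(a)-q'(a)|. \tag{2}$$

Let $Y$ be a set in which each point $y$ carries an observation $z(y)$ and finitely supported transition probabilities $p(\cdot\mid y,a)$. For a bounded reward $R$ on $Y\times A$, the soft Bellman equation is
$$Q(y,a)=R(y,a)+\beta\sum_{y'}p(y'\mid y,a)\,\Phi_{z(y')}\big(Q(y',\cdot)\big). \tag{3}$$
By (2) and Banach's fixed-point theorem, it has exactly one bounded solution. The controller chooses the action maximizing $Q(y,a)+\epsilon(a)$. Ties have probability zero, and by full support every choice probability $\pi(a\mid y)$ is positive.

The model of [1] is the case $Y=Z\times X$, with reward $xr(z,a)$ and a move from $(z,x)$ to $(z',\lambda)$ with probability $\sigma$.

**Lemma 1.** *Fix the transitions in (3). If two bounded rewards $R,R'$ agree at an action $a^0$ and induce the same choice probabilities, then $R=R'$.*

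## IV. Model Identification

From now on $S$, $\beta$ and $\mu$ are known. Write $L^k_\theta(z,x)$ for the law of the first $k$ periods of data, $(a_0,z_1,\dots,a_{k-1},z_k)$, when $(z_0,x_0)=(z,x)$. It gives this sequence the probability
$$\prod_{t<k}\pi(a_t\mid z_t,x_t)\,\sigma(z_{t+1},z_t,x_t,a_t),\qquad x_{t+1}=\lambda(z_{t+1},z_t,x_t,a_t). \tag{4}$$
We allow $k=\infty$ for the law of the whole history, with $\infty+1=\infty$.

**Definition 1 (Observational equivalence).** Structures $\theta,\theta'$ are *$k$-equivalent on* $\mathcal I\subset Z\times X$ if $L^k_\theta(z,x)=L^k_{\theta'}(z,x)$ for all $(z,x)\in\mathcal I$. When no set is named, $\mathcal I=Z\times X$.

**Definition 2 (Separation).** For $1\le k\le\infty$, a structure $\theta$ is *$k$-separating* if $x\mapsto L^k_\theta(z,x)$ is one-to-one for every $z$.

The proof in [1] needs the forecast of the next observation to determine the belief. Separation asks for less, because actions and later observations may also tell beliefs apart. We impose it only on the true structure.

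**Theorem 1.** *If $\theta=(r,P)$ is $k$-separating and $\theta'=(r',P')$ is $(k+1)$-equivalent to it, then $P'=P$.*

Together with Lemma 1, this gives the main theorem.

**Theorem 2.** *Without a known reference reward, no structure is identified. If $r(\cdot,a^0)$ is known, every $k$-separating structure $\theta$ is identified from $k+1$ periods of data: any $(k+1)$-equivalent structure with the same reference reward equals $\theta$.*

There is a simple test for separation. Let $O(z)$ be the matrix with columns $P(z',z,a)\mathbf 1$, for $z'\in Z$ and $a\in A$. Its entries are the observation probabilities $P(z'\mid z,s,a)$.

**Corollary 1.** *If every $O(z)$ has rank $|S|$, then two periods of data identify $P$, and together with $r(\cdot,a^0)$ they identify $r$.*

*Remark 1.* For two hidden states, as in the application in [1], this hypothesis says exactly that no $O(z)$ has rank one. The individual matrices $P(z',z,a)$ may be singular, so replacement actions that reset the state are allowed.

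### A. Dependence on the Set of A Priori Distributions

The data need not contain every prior. Call $\mathcal I$ *spanning* if, for each $z$, the priors $x$ with $(z,x)\in\mathcal I$ span $\mathbb R^S$. Thus $|S|$ linearly independent priors for each initial observation are enough.

**Theorem 3.** *Consider structures with a common reference reward.*

*(a) If $\mathcal I$ is spanning and $\theta$ is $\infty$-separating, then no other structure is $\infty$-equivalent to $\theta$ on $\mathcal I$. Under the rank condition of Corollary 1, two periods of data on a spanning set already determine $P$.*

*(b) Suppose $|S|\ge2$ and all entries of $P$ are positive. If $\mathcal I$ is not spanning or $\theta$ is not $\infty$-separating, then there are structures $\theta'\ne\theta$, arbitrarily close to $\theta$, that are $\infty$-equivalent to it on $\mathcal I$.*

*Remark 2.* For positive dynamics with $|S|\ge 2$, part (a) therefore covers every case in which the conclusion of [1, Theorem 6] is true. The failure in (b) is not a matter of relabeling states, since there are only finitely many relabelings. Parametric restrictions may still restore identification. When $P$ has zero entries we do not claim necessity, but Lemma 2 in the Appendix describes observational equivalence exactly in that case too.

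## V. Illustration: Equipment with Two Similar Faults

Consider a machine with a good state and two faulty states that look alike on inspection. Let $Z=\{0,1\}$, $A=\{a^0,a^1\}$ and $0<\beta<1$, and let $\mu$ be independent of $z$. For $0\le\tau<1/4$ put
$$u=(0,1,-1)^\top,\qquad T_\tau=\tfrac14(I+\mathbf 1\mathbf 1^\top)+\tau uu^\top,$$
$$D_0=\operatorname{diag}\big(\tfrac23,\tfrac13,\tfrac13\big),\qquad D_1=I-D_0 .$$
Define a structure $\theta_\tau$ by
$$P(z',z,a^0)=D_{z'}T_0,\qquad r(z,a^0)=(I-\beta T_0)u,$$
$$P(z',z,a^1)=D_{z'}T_\tau,\qquad r(z,a^1)=(I-\beta T_\tau)u .$$
The stochastic matrix $T_\tau$ is positive, with eigenvalues $1$, $1/4$ and $1/4+2\tau$. So every $P(z',z,a)$ has rank three, and every $O(z)$ has rank two. The dynamics are "not rank-1" in either sense.

**Choices.** We have $\sum_{z'}\sigma\lambda=xT_0$ for $a^0$ and $\sum_{z'}\sigma\lambda=xT_\tau$ for $a^1$. Substitution then shows that
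$$Q(z,x,a)=xu+\frac{\beta\,\Phi(0)}{1-\beta}$$
solves (3). The two actions have equal value, so the choice probabilities depend only on $\mu$.

**Observations.** The plane $u^\perp$ contains $\mathbf 1$ and is preserved by $D_0$, $D_1$ and $T_0$. On this plane $T_\tau=T_0$. The product of the factors $\sigma$ in (4) equals $x_0P(z_1,z_0,a_0)\cdots P(z_k,z_{k-1},a_{k-1})\mathbf 1$, which is therefore independent of $\tau$.

All the structures $\theta_\tau$ thus have the same reference reward and generate the same data from every prior. Yet their dynamics differ, and so do their rewards $r(z,a^1)=(1-\beta/4-2\beta\tau)u$.

## VI. Conclusions

A POMDP with random rewards can be identified by restarting the process at its first posterior and then making one comparison of action values. Beyond the knowledge assumed in [1], the priors must span and different beliefs must generate different data. For strictly positive dynamics neither condition can be removed. We have not addressed the estimation algorithm of [1] or the case of unknown priors.

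## VII. Appendix

### A. Soft Bellman Equation

*Proof of Lemma 1.* Let $Q,Q'$ be the two solutions of (3), and put $\Delta=Q-Q'$ and $M=\sup|\Delta|$. Subtracting the two equations at $a^0$ and using (2) gives $|\Delta(y,a^0)|\le\beta M$ for all $y$.

Suppose $M>0$. After exchanging $Q$ and $Q'$ if necessary, there is a point $y$ with $m:=\max_a\Delta(y,a)>\beta M$. The set $B$ of actions attaining $m$ does not contain $a^0$. Choose $\delta>0$ with $\Delta(y,a)\le m-\delta$ for all $a\notin B$, and let
$$f(\epsilon)=\max_{a\notin B}\{Q'(y,a)+\epsilon(a)\}-\max_{a\in B}\{Q'(y,a)+\epsilon(a)\}.$$
Under $Q'$ the choice lies in $B$ only if $f\le0$. Under $Q$ it lies in $B$ whenever $f<\delta$. The function $f$ is continuous and takes every real value, so $\{0<f<\delta\}$ is a nonempty open set and has positive probability. Hence $B$ is chosen more often under $Q$, a contradiction.

Thus $Q=Q'$, and (3) gives $R=R'$. ∎

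### B. Identification Results

*Proof of Theorem 1.* Since choice probabilities are positive, the first period gives $\sigma'=\sigma$. Fix $(z',z,x,a)$ with $\sigma>0$, and let $\lambda,\lambda'$ be the two posteriors. Then
$$L^k_\theta(z',\lambda)=L^k_{\theta'}(z',\lambda')=L^k_\theta(z',\lambda').$$
The first equality is equivalence at $(z,x)$, after conditioning (4) on $(a_0,z_1)=(a,z')$. The second is equivalence at $(z',\lambda')$. Separation gives $\lambda=\lambda'$, so by (1),
$$xP(z',z,a)=\sigma\lambda=xP'(z',z,a).$$
If $\sigma=0$, the two outer terms are both zero. Since $x$ is arbitrary, $P=P'$. ∎

*Proof of Theorem 2.* By (2), adding a constant $\kappa$ to all rewards adds $\kappa/(1-\beta)$ to $Q$ and changes no choice. This proves the first assertion.

For the second, Theorem 1 gives $P=P'$, and the first period gives $\pi=\pi'$ on $Z\times X$. Lemma 1 yields $xr(z,a)=xr'(z,a)$ for all $z,x,a$. Hence $r=r'$. ∎

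*Proof of Corollary 1.* The law $L^1_\theta(z,x)$ determines the row $xO(z)$, which determines $x$. So Theorems 1 and 2 apply with $k=1$. ∎

### C. General Sets of Priors and the Converse

This part is needed only for Theorem 3. For a structure $\theta$, let $w(z)\in\mathbb R^S$ be the discounted reward, without shocks, from always playing $a^0$. It is the unique solution of
$$w(z)=r(z,a^0)+\beta\sum_{z'}P(z',z,a^0)w(z'). \tag{5}$$
The gain from playing $a$ once instead is
$$g(z,a)=r(z,a)+\beta\sum_{z'}P(z',z,a)w(z')-w(z), \tag{6}$$
so $g(z,a^0)=0$. For a path $\omega=(z_0,a_0,\dots,z_t)$ define
$$P_\omega=P(z_1,z_0,a_0)\cdots P(z_t,z_{t-1},a_{t-1}),\qquad C(\omega)=P_\omega\big[\,\mathbf 1,\ (g(z_t,a))_{a\in A}\big],$$
with $P_\omega=I$ when $t=0$. If $\omega$ starts at $z'$, prefixing it with $(z,a)$ gives
$$C(z,a,\omega)=P(z',z,a)\,C(\omega). \tag{7}$$
We write $w',g',C'$ for the same objects under $\theta'$.

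**Lemma 2.** *$L^\infty_\theta(z,x)=L^\infty_{\theta'}(z,x')$ if and only if $xC(\omega)=x'C'(\omega)$ for every path $\omega$ starting at $z$.*

*Proof.* The number $\rho(\omega)=xP_\omega\mathbf 1$ is the product of the factors $\sigma$ along $\omega$. When it is positive, the final belief is $x_\omega=xP_\omega/\rho(\omega)$. Define $\rho'$ and $x'_\omega$ likewise. By (4) and the positivity of $\pi$, the two laws agree exactly when $\rho=\rho'$ and the choice probabilities agree at the end of each path in $Y=\{\omega:\rho(\omega)>0\}$. Both conditions in the lemma thus include $\rho=\rho'$, which we may assume.

Regard $Y$ as a state space with the common transition probabilities $\rho(\omega,a,z')/\rho(\omega)$. The bounded function
$$\widetilde Q(\omega,a)=Q(z_t,x_\omega,a)-x_\omega w(z_t)$$
induces the same choices as $Q$. By (1), (2) and (6), it solves (3) on $Y$ with reward $x_\omega g(z_t,a)$, which vanishes at $a^0$. The same holds for $\theta'$.

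By Lemma 1 and the uniqueness of solutions of (3), the choice probabilities agree exactly when $x_\omega g(z_t,a)=x'_\omega g'(z_t,a)$ on $Y\times A$. Multiplying by $\rho(\omega)$ gives the stated condition on $Y$. Outside $Y$, both $xP_\omega$ and $x'P'_\omega$ vanish. ∎

*Proof of Theorem 3.* Let $N(z)$ be the space of rows $c$ such that $cC(\omega)=0$ for every path $\omega$ starting at $z$. Any such row satisfies $c\mathbf 1=0$, so it is a multiple of a difference of two beliefs. By Lemma 2 with $\theta'=\theta$, the structure $\theta$ is $\infty$-separating exactly when every $N(z)$ is zero.

(a) Let $\theta'$ be $\infty$-equivalent to $\theta$ on the spanning set $\mathcal I$. Lemma 2 gives $C=C'$. By (7), every row of $P(z',z,a)-P'(z',z,a)$ lies in $N(z')$, so $P=P'$. Then (5) gives $w=w'$, paths with $t=0$ give $g=g'$, and (6) gives $r=r'$.

For the two-period claim, the data determine $xO(z)$ and $xP(z',z,a)O(z')$ for $(z,x)\in\mathcal I$. Hence they determine $O(z)$ and $P(z',z,a)O(z')$. Under the rank condition $O(z')$ has a right inverse, so they determine $P$.

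(b) We may perturb $(P,g)$ in place of $(P,r)$. Indeed, take any dynamics $P'$ and any $g'$ with $g'(\cdot,a^0)=0$. Solve (5) for $w'$ using $P'$ and the given reference reward, and then solve (6) for $r'$. The resulting structure has the given reference reward and has gains $g'$. It tends to $\theta$ as $(P',g')\to(P,g)$. Below, $\tau\ne0$ is small enough that $P'$ is positive.

Suppose first that some $N(z^*)$ contains a row $c\ne0$. Put
$$P'(z^*,z,a)=P(z^*,z,a)+\tau\mathbf 1c\qquad\text{for all }z,a,$$
and leave the other matrices and $g$ unchanged. Row sums are preserved because $c\mathbf 1=0$. Induction on the length of the path, using (7), gives $C'=C$. By Lemma 2 the two structures are $\infty$-equivalent, although $P'\ne P$.

In the remaining case every $N(z)$ is zero and $\mathcal I$ is not spanning. Choose $z^*$ and a column $v\ne0$ with $xv=0$ whenever $(z^*,x)\in\mathcal I$. Since $|S|\ge2$, there is a row $c\ne0$ with $c\mathbf 1=0$. Let $K_{z^*}=I+\tau vc$, which is invertible for small $\tau$, and let $K_z=I$ for $z\neq z^*$. Put
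$$P'(z',z,a)=K_zP(z',z,a)K_{z'}^{-1},\qquad g'(z,a)=K_zg(z,a).$$
Because $K_z\mathbf 1=\mathbf 1$, these are valid dynamics, and $C'(\omega)=K_zC(\omega)$ for every path starting at $z$. For $(z,x)\in\mathcal I$ we have $xK_z=x$, so Lemma 2 gives $\infty$-equivalence on $\mathcal I$.

Finally, $c\notin N(z^*)$. Hence $C'(\omega)-C(\omega)=\tau vcC(\omega)\ne0$ for some path starting at $z^*$, and so $\theta'\ne\theta$. ∎
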